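# Budget Imbalance in Efficient Auctions of Identical Goods: A Four-Value Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $k$ identical goods must always go to the $k$ highest of $n$ bidders, who want one good each and whose values lie in a common set $V\subseteq\mathbb R$. For every $n$, $k$ and $V$, we determine whether this can be done truthfully with payments that always sum to zero. Ties may be broken by lottery, and truthfulness is in dominant strategies for risk-neutral bidders. The answer is positive if and only if any four values $w<x<y<z$ of $V$ satisfy $z-w\le U(z-y)+D(x-w)$, where $U$ and $D$ are explicit functions of $n$ and $k$. For a single good and $0\in V\subseteq[0,\infty)$, we also find the least worst-case fraction of the welfare that an efficient truthful mechanism without deficit must burn. For the values $\{0,\dots,H\}$, we find the exact threshold on $H$ in every matroid auction, and attain it with a deterministic mechanism.

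## 1 Introduction

A group that auctions goods among its own members would like the payments to stay inside the group. When values range over an interval, this is incompatible with efficiency and truthfulness [3, 12].

Caminati, Kerber and Rowat [1] asked for which revenue functions, and on which finite sets of bids, the balance equation is contradictory. They gave machine-checked sufficient conditions. Their starting point is a payment of a given form, such as the second price plus a fee independent of one's own bid. On an interval of values, efficiency and truthfulness force this form [5]. On a discrete set they do not, so a set of bids that refutes the form need not refute all mechanisms.

In this paper we make no assumption on the form of the payments, and characterize the sets of values on which the impossibility holds for identical goods. We call the characterization FV (for *f*our *v*alues). When it fails, four values and $2n+1$ bid vectors, counted up to order, refute every mechanism. When it holds, there is an anonymous mechanism that is efficient, truthful and exactly balanced.

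The sets satisfying FV can be large. With one good and thirty bidders, the set $\{0,\dots,H\}$ qualifies precisely when $H\le 18{,}512{,}791$. With one good and eleven bidders, so does the infinite set of all integer powers of $1.01$.

To our knowledge, the characterization and the mechanisms are new. The closest earlier work is discussed in Section 2. The proofs are conventional ones and have not been machine-checked.

### 1.1 Structure of the paper

Section 2 gives the definitions and states FV as Theorem 1. Section 3 explains the argument informally, and Section 4 proves the lemmas on which it rests.

Section 5 applies them to a single good. There we also obtain individual rationality and the exact size of the imbalance (Theorem 2). Section 6 proves Theorem 1. Section 7 treats deterministic mechanisms and matroid auctions for integer values (Theorem 3).

### 1.2 Notations

- The bidders are $N=\{1,\dots,n\}$, and $k$ of them win, where $1\le k\le n-1$.
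- A bid vector is written $\mathbf b$. Removing the bid of $i$ gives $\mathbf b-i$, and replacing it by $t$ gives $(t,\mathbf b-i)$.
- We write $x^+=\max(x,0)$, and $\mathbf 1[E]$ for the indicator of a condition $E$.
- For $S\subseteq N$ and a real function $F$ on the subsets of $N$, we put
$$\sigma(S)=(-1)^{|S|-k-1},\qquad \langle F\rangle=\sum_{S\subseteq N}\sigma(S)F(S).$$

## 2 Statement of the main result

Fix a nonempty set $V\subseteq\mathbb R$ containing both the bidders' true values and their bids. A *mechanism* assigns to each $\mathbf b\in V^n$ winning probabilities $a_i(\mathbf b)$ and payments $p_i(\mathbf b)$. Put
$$u_i(\mathbf b)=b_ia_i(\mathbf b)-p_i(\mathbf b),\qquad P(\mathbf b)=\sum_i p_i(\mathbf b).$$
The mechanism is

- *efficient* if it always allocates all $k$ goods, to $k$ bidders with the highest bids, breaking ties in any way;
- *truthful* if $u_i(\mathbf b)\ge b_ia_i(t,\mathbf b-i)-p_i(t,\mathbf b-i)$ for all $i$, $\mathbf b$ and $t\in V$;
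- *balanced* if $P(\mathbf b)=0$ for all $\mathbf b$;
- *anonymous* if permuting the bids permutes $a$ and $p$ accordingly;
- *individually rational* if $u_i(\mathbf b)\ge0$ for all $i$ and $\mathbf b$.

Utilities are expectations over the tie-breaking lottery. Payments depend only on the bids, so balance holds whatever the lottery selects.

Define
$$U=U(n,k)=\frac{\sum_{j=k}^{n-1}\binom{n-1}{j}}{\binom{n-1}{k}},\qquad D=U(n,n-k)=\frac{\sum_{j=0}^{k-1}\binom{n-1}{j}}{\binom{n-1}{k-1}}.$$
Both are at least $1$. For a single good, $U=(2^{n-1}-1)/(n-1)$ and $D=1$.

**Theorem 1 (FV).** *An efficient, truthful and balanced mechanism on $V$ exists if and only if*
$$z-w\le U\,(z-y)+D\,(x-w)\qquad\text{for all } w<x<y<z \text{ in } V. \tag{1}$$
*In that case it can be chosen anonymous, with ties broken uniformly at random.*

Thus $V$ admits such a mechanism as soon as each of its four-element subsets does. The number four cannot be lowered, because every set of at most three values admits one. Here are three instances of (1).

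- **Intervals.** Letting $x$ approach $w$ and $y$ approach $z$ violates (1). This is the classical impossibility.
- **Equally spaced values.** For $V=\{0,\dots,H\}$, condition (1) says $H\le U+D$. This bound is asymptotic to $2^{n-1}/n$ for $k=1$, and to $\sqrt{\pi n/2}$ for $k=n/2$.
- **Percentage increments.** For $V=\{0\}\cup\{q^j:j\in\mathbb Z\}$ with $q>1$, it says $1-1/q\ge 1/U$.

The closest earlier result is due to Ohseto [9], who proved the impossibility for a single good on certain sufficiently large finite domains. The necessity half of Theorem 1 should be seen as a sharp and general form of his theorem. He also showed that four values always give an impossibility if the losers must be compensated equally. Kato, Ohseto and Tamura [6] ruled out deterministic, truthful, balanced single-good mechanisms that give equal bidders equal utility, once there are $n+1$ common values. Our anonymous mechanisms escape this by using lotteries at ties.

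The number $1/U$ is the optimal worst-case loss found by Moulin [8] and by Guo and Conitzer [4] for redistributing Vickrey revenue on a continuum of values. Our rebates extend theirs. A different route to exact balance is to give up some efficiency, as in [7].

## 3 Proof idea

Let $y<z$ be consecutive values. A bidder who raises her bid from $y$ to $z$ buys some extra probability of winning. Truthfulness only requires its unit price to lie between $y$ and $z$. Each gap of $V$ therefore gives the designer some freedom, and the question is whether there is enough of it.

For necessity, we take the alternating sum of $P$ over the cube $\{w,z\}^n$, a test familiar from Walker [12]. Fees independent of one's own bid cancel, and a multiple of $z-w$ remains. On this cube, winning probabilities change only in the gaps next to $w$ and $z$. Only those two gaps can offset the remainder, and this gives (1).

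For sufficiency, we start from a posted price $c$, which is easy to balance. We then raise the price step by step for bids above $c$. The main lemma says that each step can be balanced exactly, provided that the bidders who pay it receive a discount of at most a fraction $1/U$ of it. At the value $z$, the accumulated discount is at most $(z-c)/U$, and it has to fit into the gap below $z$.

A mirror construction works below $c$, with $D$ in place of $U$. Condition (1) says exactly that one $c$ suits all the gaps.

## 4 From the idea to the lemmas

### 4.1 The obstruction

We will need the first lemma again in Section 7, so we prove it in a wider setting. Let the admissible sets of winners be the bases of a matroid on $N$ with rank function $r$ and $r(N)=k$. Efficiency now means always selecting a basis of maximal total bid. Identical goods are the case $r(S)=\min(|S|,k)$.

Put $\partial_i r(S)=r(S\cup\{i\})-r(S\setminus\{i\})\in\{0,1\}$. A basis has maximal total bid exactly when it meets every set $S=\{j:b_j\ge t\}$ in $r(S)$ elements; this is the greedy characterization of optimal bases (see [11]). Consequently, in an efficient mechanism:

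- $i$ surely wins if $\partial_i r(\{j:b_j\ge b_i\})=1$;
- $i$ surely loses if $\partial_i r(\{j:b_j>b_i\})=0$.

Let $\beta=-\langle r\rangle$. This is Crapo's invariant, which is nonnegative, and positive exactly for connected matroids [2]. Pairing $S$ with $S\setminus\{i\}$ gives
$$\sum_{S\ni i}\sigma(S)\,\partial_i r(S)=-\beta\qquad\text{for every } i. \tag{2}$$
Finally, put
$$A=\sum_{\sigma(S)=1}\Big(r(S)-\sum_{i\in S}\partial_i r(S)\Big),\qquad B=\sum_{\sigma(S)=1}\Big(\sum_{i\notin S}\partial_i r(S)-k+r(S)\Big).$$

**Lemma 1.** *Let $w<x\le y<z$ belong to $V$, and let $\mathbf b^S$ equal $z$ on $S$ and $w$ elsewhere. Every efficient truthful mechanism satisfies*
$$\sum_S\sigma(S)P(\mathbf b^S)\ \ge\ (n-1)\beta\,(z-w)-A\,(z-y)-B\,(x-w). \tag{3}$$

*Proof.* Fix the other bids. For $s<t$ in $V$, truthfulness gives
$$(t-s)\,a_i(s)\le u_i(t)-u_i(s)\le(t-s)\,a_i(t).$$
Let $i\in S$, and let the others bid as in $\mathbf b^S$.

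If $\partial_i r(S)=1$, then $i$ surely wins with the bids $x$ and $z$. Hence
$$u_i(\mathbf b^S)-u_i(\mathbf b^{S\setminus\{i\}})=z-w-\xi_{i,S},\qquad 0\le\xi_{i,S}\le(x-w)\big(1-a_i(\mathbf b^{S\setminus\{i\}})\big).$$
If $\partial_i r(S)=0$, then $i$ surely loses with the bids $w$ and $y$. Hence
$$u_i(\mathbf b^S)-u_i(\mathbf b^{S\setminus\{i\}})=\eta_{i,S},\qquad 0\le\eta_{i,S}\le(z-y)\,a_i(\mathbf b^S).$$
Set $\xi_{i,S}$ and $\eta_{i,S}$ to zero where they have not been defined.

The winning bids at $\mathbf b^S$ add up to $kw+(z-w)r(S)$, and $P(\mathbf b^S)$ is this amount minus $\sum_i u_i(\mathbf b^S)$. Using (2), we obtain
$$\sum_S\sigma(S)P(\mathbf b^S)=(n-1)\beta\,(z-w)+\sum_{S}\sum_{i\in S}\sigma(S)(\xi_{i,S}-\eta_{i,S}).$$
It remains to bound the negative terms of the last sum.

At $\mathbf b^S$ there are $r(S)$ winners in $S$, and they include every $i\in S$ with $\partial_i r(S)=1$. So the terms $\eta_{i,S}$ with $\sigma(S)=1$ total at most $A(z-y)$.

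The terms $\xi_{i,S}$ with $\sigma(S)=-1$ can be grouped by $T=S\setminus\{i\}$, for which $\sigma(T)=1$. At $\mathbf b^T$ there are $k-r(T)$ winners outside $T$, and all of them have $\partial_i r(T)=1$. So these terms total at most $B(x-w)$. ∎

For identical goods, (2) gives $\beta=\binom{n-2}{k-1}$, so that
$$(n-1)\beta=k\binom{n-1}{k}=(n-k)\binom{n-1}{k-1}.$$
By Pascal's rule,
$$A=k\sum_{j=k+1,k+3,\dots}\binom nj=(n-1)\beta U,\qquad B=(n-k)\sum_{j=k-1,k-3,\dots}\binom nj=(n-1)\beta D. \tag{4}$$

### 4.2 Balancing one step of the price

From here to the end of Section 6, the goods are identical. In our constructions, $a$ is the efficient rule with uniform tie-breaking. It is defined on all of $\mathbb R^n$, and $a_i$ is nondecreasing in $b_i$.

**Lemma 2.** *For each $t\in\mathbb R$ there are symmetric functions $\delta^t$ and $\rho^t$ of $n-1$ bids, with $0\le\delta^t\le1/U$ and $\rho^t\ge0$, such that the payments*
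$$q_i^t(\mathbf b)=\big(1-\delta^t(\mathbf b-i)\big)\big(a_i(\mathbf b)-a_i(t,\mathbf b-i)\big)^+-\rho^t(\mathbf b-i)$$
*always sum to zero. They are bounded by a constant depending only on $n$ and $k$, and they vanish when no bid exceeds $t$.*

*Proof.* Suppose that $h$ bids exceed $t$ and $m$ bids equal $t$. For a sequence $(x_j)$, write
$$\operatorname{av}x_j=\frac1{m+1}\sum_{j=h}^{h+m}x_j .$$
If one of the $h$ high bidders lowers her bid to $t$, her rank becomes uniform on $\{h,\dots,h+m\}$. The high bidders together win $\min(h,k)$ goods. Therefore
$$f(h,m):=\sum_i\big(a_i(\mathbf b)-a_i(t,\mathbf b-i)\big)^+=h\operatorname{av}\mathbf 1[j>k]-(h-k)^+. \tag{5}$$
We construct nonnegative rebates whose total lies between $(1-1/U)f$ and $f$.

*Step 1: an auxiliary sequence.* Let $\kappa_j=1$ for $j=k+1,k+3,\dots$, and $\kappa_j=0$ otherwise. For $k\le j\le n-1$, put
$$\tau_j=\frac{(-1)^{j-k-1}}{U\binom{n-1}{j}}\sum_{l=j+1}^n\kappa_l\binom nl .$$
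By Pascal's rule, the sum is at most $\sum_{l\ge j}\binom{n-1}{l}$, with equality for $j=k$. Moreover, $U(n,j)$ is nonincreasing in $j$, because each ratio $\binom{n-1}{j+d}/\binom{n-1}{j}$ is. Hence
$$\tau_k=-1,\qquad|\tau_j|\le1 .$$
The identities $j/\binom{n-1}{j-1}=n/\binom nj=(n-j)/\binom{n-1}{j}$ give
$$j\tau_{j-1}+(n-j)\tau_j=-\frac{n\kappa_j}{U}\qquad(k<j\le n). \tag{6}$$
Here and below, terms with coefficient zero are omitted.

*Step 2: the rebates.* For $k\le j\le n-1$, put
$$\varphi_j=\frac1{n-1}\Big(1+\frac{k\tau_j}{j}\Big),\qquad \psi_j=\frac1{n-1}\Big(j-\frac{k(n-1)}n+\frac{k\tau_j}{n}\Big).$$
Both vanish at $j=k$, and we set them to zero for $j<k$. By (6), for $1\le j\le n$,
$$(j-1)\varphi_{j-1}+(n-j)\varphi_j=\mathbf 1[j>k]-\frac{nk\,\kappa_j}{(n-1)Uj}, \tag{7}$$
$$j\psi_{j-1}+(n-j)\psi_j=(j-k)^+-\frac{k\,\kappa_j}{(n-1)U}. \tag{8}$$

When $h$ of the *other* bids exceed $t$ and $m$ of them equal $t$, let the rebate $\rho^t$ be
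$$\rho(h,m)=h\operatorname{av}\varphi_j-\psi_h .$$
For $m=0$ and $h\ge k$ this is $\frac kn(1+\tau_h)$, the rebate of [4, 8] on bids in $\{0,1\}$.

If $h\le k$, then $\rho(h,m)\ge0$ because $\varphi_j\ge0$ and $\psi_h=0$. If $h>k$, then
$$\frac{n-1}{k}\,\rho(h,m)=\frac{n-1}n+\Big(\frac1{m+1}-\frac1n\Big)\tau_h+\frac1{m+1}\sum_{j=h+1}^{h+m}\frac hj\,\tau_j .$$
The coefficients of the $\tau_j$ are nonnegative and add up to at most $(n-1)/n$. So $\rho(h,m)\ge0$ in this case too.

*Step 3: their total.* Let $h$ and $m$ again refer to the full bid vector. If $h=0$, then $f$ and all the rebates vanish, so assume $h\ge1$. The total rebate is
$$h\,\rho(h-1,m)+m\,\rho(h,m-1)+(n-h-m)\,\rho(h,m).$$
The terms containing $\varphi$ add up to
$$\frac h{m+1}\Big((h-1)\varphi_{h-1}+n\sum_{j=h}^{h+m-1}\varphi_j+(n-h-m)\varphi_{h+m}\Big)=h\operatorname{av}\big((j-1)\varphi_{j-1}+(n-j)\varphi_j\big).$$
The terms containing $\psi$ add up to $-h\psi_{h-1}-(n-h)\psi_h$. By (5), (7) and (8), the total rebate is $f(h,m)-e(h,m)$, where
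$$e(h,m)=\frac{k}{(n-1)U}\left[\Big(\frac n{m+1}-1\Big)\kappa_h+\frac n{m+1}\sum_{j=h+1}^{h+m}\frac hj\,\kappa_j\right].$$

*Step 4: the discount.* We claim that $0\le e\le f/U$. The first inequality holds because $m+1\le n$.

If $h>k$, then $f=k$, and the square bracket is at most $\frac n{m+1}-1+\frac{nm}{m+1}=n-1$. So $e\le f/U$.

If $h\le k$, then $\kappa_h=0$ and $f=h(h+m-k)^+/(m+1)$. Only indices $j\ge k+1$ contribute to the bracket, which is therefore at most $nf/(k+1)$. Since $nk\le(n-1)(k+1)$, again $e\le f/U$.

Put $\delta(h,m)=e(h,m)/f(h,m)$, with the value $0$ where $f=0$. Let $\delta^t(\mathbf b-i)$ be this function evaluated with $i$ counted as a high bidder. Only high bidders contribute to (5), and they all receive the discount $\delta(h,m)$. Hence
$$\sum_i q_i^t(\mathbf b)=(1-\delta)f-(f-e)=0 .$$
Boundedness is clear, since $\rho$ takes finitely many values. ∎

Now apply Lemma 2 to $n-k$ goods, the bids $-\mathbf b$ and the level $-t$. The winning probabilities become $1-a_i(\mathbf b)$, and we obtain the mirror statement.

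**Corollary 1.** *There are symmetric functions $\bar\delta^t$ and $\bar\rho^t$, with $0\le\bar\delta^t\le1/D$, such that the payments*
$$\bar q_i^{\,t}(\mathbf b)=\big(1-\bar\delta^t(\mathbf b-i)\big)\big(a_i(t,\mathbf b-i)-a_i(\mathbf b)\big)^+-\bar\rho^t(\mathbf b-i)$$
*always sum to zero. They are bounded by a constant depending only on $n$ and $k$, and they vanish when no bid is below $t$.*

### 4.3 Two standard facts

For a finite set $V=\{t_0<\dots<t_H\}$, fix $i$ and $\mathbf b-i$, and put
$$\Delta_g=a_i(t_g,\mathbf b-i)-a_i(t_{g-1},\mathbf b-i)\ge0\qquad(1\le g\le H).$$
We say that $\pi_g$ is a *price in gap $g$* if $p_i(t_g,\mathbf b-i)-p_i(t_{g-1},\mathbf b-i)=\pi_g\Delta_g$. The first fact is a discrete form of Myerson's payment rule [10].

**Lemma 3.** *If there is always a price $\pi_g\in[t_{g-1},t_g]$ in every gap, the mechanism is truthful.*

*Proof.* A bidder with value $t_l$ gains $(t_l-\pi_g)\Delta_g$ by raising her bid across gap $g$. This is nonnegative for $g\le l$ and nonpositive for $g>l$. ∎

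**Lemma 4.** *Consider a family of weak linear inequalities on the payments, each involving finitely many bid vectors. Suppose that, for every finite $F\subseteq V$, those involving only $F^n$ have a solution with $|p_i(\mathbf b)|\le R(\mathbf b)$, where $R$ does not depend on $F$. Then the whole family has a solution on $V^n$.*

*Proof.* The product of the intervals $[-R(\mathbf b),R(\mathbf b)]$ over all $i$ and $\mathbf b$ is compact. Its points that solve the inequalities on $F^n$ form a nonempty closed set. These sets have the finite intersection property. ∎

## 5 Application to a single good

Let $k=1$ and $V\subseteq[0,\infty)$. Define
$$\varepsilon(V)=\sup_{\substack{w<x<y<z\\ \text{in }V}}\ \frac1z\Big(\frac{z-x}{U}-(z-y)\Big)^+,$$
with $\varepsilon(V)=0$ if $|V|\le3$. Since $D=1$, we have $\varepsilon(V)=0$ exactly when (1) holds.

**Theorem 2.** *For $k=1$ and $V\subseteq[0,\infty)$, there is an efficient, truthful, anonymous and individually rational mechanism with*
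$$0\le P(\mathbf b)\le\varepsilon(V)\max_i b_i\qquad\text{for all }\mathbf b\in V^n. \tag{9}$$
*If $0\in V$, no efficient truthful mechanism satisfies (9) with a smaller nonnegative constant.*

*Proof.* First let $V=\{t_0<\dots<t_H\}$ be finite. The case $H=0$ is trivial, so assume $H\ge1$. By Lemma 2, the payments
$$t_1\Big(a_i(\mathbf b)-\frac1n\Big)+\sum_{s=1}^{H-1}(t_{s+1}-t_s)\,q_i^{t_s}(\mathbf b) \tag{10}$$
sum to zero. Their price in gap $g$ is
$$\pi_g=t_g-\sum_{s=1}^{g-1}(t_{s+1}-t_s)\,\delta^{t_s}(\mathbf b-i)\ \in\ \Big[t_g-\frac{t_g-t_1}{U},\ t_g\Big].$$
Add to (10) the surcharge $\sum_{g:\,t_g\le b_i}(t_{g-1}-\pi_g)^+\Delta_g$. The price becomes $\max(\pi_g,t_{g-1})$, so the mechanism is truthful by Lemma 3.

The quantity $(t_{g-1}-\pi_g)^+$ is zero for $g\le2$. For $g\ge3$ it is at most $\varepsilon(V)t_g$, by the quadruple $(t_0,t_1,t_{g-1},t_g)$. Thus the surcharge of $i$ is at most $\varepsilon(V)b_ia_i(\mathbf b)$, which proves (9).

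A bidder who bids $t_0$ wins with probability at most $1/n$, receives nonnegative rebates and pays no surcharge. Her payment is therefore nonpositive, and truthfulness implies individual rationality.

For infinite $V$, note that $\varepsilon(F)\le\varepsilon(V)$ whenever $F\subseteq V$. Individual rationality and $P\ge0$ give $|p_i(\mathbf b)|\le\sum_j b_j$, so Lemma 4 applies.

Finally, let $0\in V$, and suppose that an efficient truthful mechanism satisfies (9) with a constant $\varepsilon\ge0$. Apply Lemma 1 to $0<x<y<z$. The zero vector has $P=0$, and there are $2^{n-1}-1=(n-1)U$ nonempty sets with $\sigma(S)=1$. By (3) and (4),
$$(n-1)U\varepsilon z\ \ge\ (n-1)\big(z-x-U(z-y)\big).$$
Hence $\varepsilon\ge\varepsilon(V)$. ∎

For $V=[0,\infty)$ we recover the loss $(n-1)/(2^{n-1}-1)$ of [4, 8].

**Example.** Take three bidders, so that $U=3/2$. The set $\{0,1,2,3\}$ violates (1), whereas $\{0,1,2,4\}$ satisfies it with equality. For the latter, (10) gives the following payments, in twelfths. Each column is labelled by the two other bids.

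| own bid | 0,0 | 0,1 | 1,1 | 0,2 | 1,2 | 2,2 | 0,4 | 1,4 | 2,4 | 4,4 |
|---|---|---|---|---|---|---|---|---|---|---|
| 0 | 0 | −4 | −4 | −4 | −7 | −8 | −4 | −7 | −14 | −16 |
| 1 | 8 | 2 | 0 | −4 | −7 | −8 | −4 | −7 | −14 | −16 |
| 2 | 8 | 11 | 14 | 4 | 4 | 0 | −4 | −7 | −14 | −16 |
| 4 | 8 | 11 | 14 | 18 | 21 | 28 | 8 | 8 | 8 | 0 |

For instance, at the bids $(4,2,1)$ the three entries are $21$, $-7$ and $-14$.

## 6 Application to the general case

*Proof of Theorem 1.*

*Necessity.* For a balanced mechanism, the left side of (3) is zero. Substituting (4) and dividing by $(n-1)\beta>0$ gives (1).

*Choice of the posted price.* Conversely, assume (1), and assume $|V|\ge2$ to avoid a triviality. We claim that
$$z-U(z-y)\le w+D(x-w)$$
for any two pairs $y<z$ and $w<x$ in $V$. If $x<y$, this is (1). If $y\le x$, the left side is at most $y$ and the right side is at least $x$, because $U,D\ge1$. So there is a real number $c$ with
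$$z-c\le U(z-y)\quad\text{and}\quad c-w\le D(x-w) \tag{11}$$
for all such pairs.

*Finite sets.* Let $F=\{t_0<\dots<t_H\}\subseteq V$. Define $\lambda_0,\dots,\lambda_{H-1}$ and $\mu_1,\dots,\mu_H$ by
$$\sum_{s<g}\lambda_s=(t_g-c)^+,\qquad\sum_{s\ge g}\mu_s=(c-t_{g-1})^+\qquad(1\le g\le H).$$
All these numbers are nonnegative. On $F^n$, put
$$p_i(\mathbf b)=c\Big(a_i(\mathbf b)-\frac kn\Big)+\sum_{s=0}^{H-1}\lambda_s\,q_i^{t_s}(\mathbf b)+\sum_{s=1}^{H}\mu_s\,\bar q_i^{\,t_s}(\mathbf b). \tag{12}$$
These payments are anonymous, and they are balanced by Lemma 2 and Corollary 1. Their price in gap $g$ is
$$\pi_g=c+\sum_{s<g}\lambda_s\big(1-\delta^{t_s}(\mathbf b-i)\big)-\sum_{s\ge g}\mu_s\big(1-\bar\delta^{t_s}(\mathbf b-i)\big).$$
There are three cases.

1. If $c\le t_{g-1}$, the second sum vanishes, and $t_g-(t_g-c)/U\le\pi_g\le t_g$. By (11), the left end is at least $t_{g-1}$.
2. If $c\ge t_g$, the first sum vanishes, and $t_{g-1}\le\pi_g\le t_{g-1}+(c-t_{g-1})/D$. By (11), the right end is at most $t_g$.
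3. If $t_{g-1}<c<t_g$, the first sum lies in $[0,t_g-c]$ and the second in $[0,c-t_{g-1}]$.

In each case $\pi_g\in[t_{g-1},t_g]$, so the mechanism is truthful by Lemma 3.

*Arbitrary sets.* Let $K$ bound all the $|q_i^t|$ and $|\bar q_i^{\,t}|$. In (12), the first sum involves only levels below $\max_j b_j$, and the second only levels above $\min_j b_j$. Hence
$$|p_i(\mathbf b)|\le|c|+K\big(\max_j b_j-c\big)^++K\big(c-\min_j b_j\big)^+.$$
This bound does not depend on $F$, so Lemma 4 completes the proof. ∎

The proof of Lemma 1 also identifies a finite witness of the kind sought in [1].

**Corollary 2.** *Suppose that $w<x<y<z$ violate (1). Then efficiency, truthfulness and balance are already contradictory on the permutations of the following $2n+1$ bid vectors, where exponents denote repetition:*
$$z^jw^{n-j}\ \ (0\le j\le n),\qquad z^{j-1}x\,w^{n-j}\ \ (1\le j\le k),\qquad z^{j-1}y\,w^{n-j}\ \ (k<j\le n).$$

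## 7 Application to deterministic and matroid auctions

For equally spaced values, we need neither lotteries nor symmetry among the bidders. We return to the matroid setting of Section 4.1. It includes, for example, auctions of distinct goods in which each bidder has a single value for getting one good from a publicly known list. Put
$$\Lambda=\sum_{S\subseteq N}r(S)-k\,2^{n-1}=\frac12\sum_{S\subseteq N}\big(r(S)+r(N\setminus S)-r(N)\big)\ge0 .$$

**Theorem 3.** *Let $V=\{0,\dots,H\}$ with $H\ge1$, and let the admissible sets of winners be the bases of a matroid. An efficient, truthful and balanced mechanism exists if and only if*
$$(n-1)\,\beta\,(H-1)\le\Lambda. \tag{13}$$
*In that case it can be chosen deterministic. For identical goods, (13) is the condition $H\le U+D$.*

*Proof.* *Necessity.* We have $2\sum_{\sigma(S)=1}r(S)=\sum_Sr(S)-\beta$. By (2),
$$\sum_{\sigma(S)=1}\Big(\sum_{i\notin S}\partial_i r(S)-\sum_{i\in S}\partial_i r(S)\Big)=n\beta .$$
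It follows that $A+B=\Lambda+(n-1)\beta$. Together with (4), this proves the last assertion of the theorem. For $H\ge2$, Lemma 1 applied to $(0,1,H-1,H)$ gives (13). For $H=1$, (13) holds automatically.

*Sufficiency.* Call a function on $V^n$ *refundable* if it has the form $\sum_i\rho_i(\mathbf b-i)$. It suffices to find a deterministic, efficient and truthful mechanism with refundable revenue, since paying back $\rho_i$ does not affect incentives.

Give bidder $i$ the score $nb_i+i$, and select a basis greedily in decreasing order of score. This rule is efficient. For an integer $\theta$, let
$$S_\theta=\{i:nb_i+i\ge\theta\}.$$
Exactly $r(S_\theta)$ winners lie in $S_\theta$.

If $\langle F\rangle=0$, then $F(S_\theta)$ is refundable. To see this, expand $F$ as a multilinear polynomial in the indicators $\mathbf 1[i\in S_\theta]$. The product of all $n$ indicators has coefficient $\pm\langle F\rangle$, and every other monomial omits some bidder.

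Let $T_i=T_i(\mathbf b-i)$ be the least bid with which $i$ wins, or $H+1$ if there is none. Then $(b_i-T_i)a_i$ counts the bids $t<b_i$ with which $i$ would win. Put $F_i(S)=r(S)-r(S\setminus\{i\})$, so that $\langle F_i\rangle=-\beta$ by (2). A given $t$ is counted exactly when $F_i(S_{nt+i+1})=1$. The winning bids add up to $\sum_{t=1}^H r(S_{nt+1})$, so
$$\sum_iT_ia_i=\sum_{t=1}^{H}r(S_{nt+1})-\sum_{t=0}^{H-1}\sum_{i=1}^nF_i(S_{nt+i+1}). \tag{14}$$

The terms with $i=n$ combine with the first sum into a refundable function, because $\langle r-F_n\rangle=0$. The terms with $t=0$ and $i<n$ are refundable, because they do not depend on $b_n$. The remaining terms are indexed by
$$\Theta=\{nt+i+1:\ 1\le t\le H-1,\ 1\le i\le n-1\},\qquad|\Theta|=(n-1)(H-1).$$
Write $i(\theta)$ for the bidder corresponding to $\theta\in\Theta$.

If $\beta=0$ or $H=1$, then (14) is refundable, and we charge each winner $T_i$. Otherwise (13) gives $\Lambda>0$. Put $\gamma=\beta/\Lambda$, and charge each winner
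$$\pi_i=T_i-\gamma\,\big|\{\theta\in\Theta:\ \sigma(S_\theta\setminus\{i\})=-1\}\big|.$$
This price does not depend on $b_i$. By (13) it lies in $[T_i-1,T_i]$, so the mechanism is truthful.

A given $\theta$ earns a discount for the winners inside $S_\theta$ if $\sigma(S_\theta)=1$, and for the winners outside $S_\theta$ otherwise. Their number is $Q(S_\theta)$, where
$$Q(S)=\begin{cases}r(S)&\text{if }\sigma(S)=1,\\ k-r(S)&\text{if }\sigma(S)=-1.\end{cases}$$
Note that $\langle Q\rangle=\Lambda$. Up to a refundable function, the revenue is now
$$-\sum_{\theta\in\Theta}\big(F_{i(\theta)}+\gamma Q\big)(S_\theta).$$
Each summand is refundable, because $\langle F_{i(\theta)}+\gamma Q\rangle=-\beta+\gamma\Lambda=0$. ∎

## 8 Conclusions

For identical goods, unit demand and a common set of values, one inequality on quadruples decides whether efficiency and truthfulness are compatible with exact balance. On a finite set, either answer comes with an explicit certificate: the bid vectors of Corollary 2 or the payments (12). The finite arguments use only finite sums and elementary inequalities, which should make them suitable for formalization along the lines of [1].

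Several questions remain open. We have not treated bidders with different sets of values, and we have proved individual rationality only for a single good. Theorem 3 is restricted to equally spaced values. For arbitrary $V$, we do not know whether four values still decide the question for deterministic mechanisms or for general matroids.
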